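\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ep}{\epsilon}
\newcommand{\tL}{\widetilde L}

\begin{document}

\title{On the limiting law of the length of the longest common subsequences in hidden Markov models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let two words $X$ and $Y$, having the same stationary law, be emitted by a finite state, irreducible and aperiodic hidden Markov chain. Let $LC_n$ be the length of the longest common subsequences of their first $n$ letters. With no hypothesis on the dependence between the words, we show that $\Var(LC_n)/n$ converges to some $\sigma^2\ge0$, and that $(LC_n-\E LC_n)/\sqrt n$ converges in law to $\mathcal N(0,\sigma^2)$. The positivity of $\sigma$ is obtained only in special cases. If the words are also independent, then $\E LC_n/n$ converges at rate $o(n^{-1/2})$.
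\end{abstract}

\noindent\textit{Keywords:} Longest Common Subsequences; Hidden Markov Model; Central Limit Theorem; Rate of Convergence.

\noindent\textit{MSC:} 60C05, 60F05, 60K35.

\section{Introduction}

The length $LC_n$ of the longest common subsequences of two words $X_1\cdots X_n$ and $Y_1\cdots Y_n$, over a finite alphabet $\mathcal A$, is the simplest of the scores used to compare sequences. For independent words with iid letters, Chv\'atal and Sankoff~\cite{CS} showed that $\E LC_n/n$ has a limit $\gamma$, Alexander~\cite{A} that $\gamma n-\E LC_n=O(\sqrt{n\ln n})$, and Steele~\cite{S} that $\Var(LC_n)=O(n)$. In the same setting, Houdr\'e and I\c{s}lak~\cite{HI} gave a central limit theorem under a lower bound on the variance.

The words one compares in practice may be related, and Houdr\'e and Kerchev~\cite{HK} therefore let both be emitted by one hidden Markov chain. For symmetric emissions, they extended Alexander's bound up to an error $2\beta^*n$, where $\beta^*$ is the total variation distance between the law of $(X,Y)$ and the product of its marginals. Distinct ergodic laws are mutually singular, so in a stationary model $\beta^*=1$ unless the words are independent. Lower bounds on the variance for dependent words are studied in~\cite{LMSZ}, and the optimal alignments of strongly related words in~\cite{LMV}. We know of no published limit law which allows an arbitrary dependence. As predicted in~\cite{HL}, dependence may pin the optimal alignment to the diagonal. When it does not, the alignment wanders through an environment with long range correlations.

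We assume only that $X$ and $Y$ have the same stationary law, as they do for the symmetric emissions of~\cite{HK}. Our main result, Theorem~\ref{main}, is that for some $\sigma\ge0$,
\begin{equation}\label{clt}
\frac{\Var(LC_n)}{n}\to\sigma^2,\qquad \frac{LC_n-\E LC_n}{\sqrt n}\Rightarrow\mathcal N(0,\sigma^2).
\end{equation}
This covers strong and weak dependence, as well as any transition between them. When the alignment is not pinned, the fluctuations are those of $B(X_1\cdots X_n)+B(Y_1\cdots Y_n)$, for a function $B$ determined by the marginal law. For independent words one may also center at $\gamma n$ (Theorem~\ref{ind}). We do not prove that $\sigma>0$ in general. For iid pairs of letters with full support, Corollary~\ref{pos} reduces that question to the case of independent words.

Section~\ref{s:mean} contains estimates on means, obtained by refining the arguments of~\cite{A,R,LMT}. Section~\ref{s:pieces} shows that, at most scales, an optimal alignment spends a bounded amount of entropy on each of its pieces. Section~\ref{s:ind} treats independent words. Its guiding idea, that an unbounded Gaussian response cannot be balanced by a bounded boundary term, comes from Aizenman and Wehr~\cite{AW}. Section~\ref{s:clt} passes to dependent words. The Appendix proves a differentiability property of the limit shape, whose analogue for the corner growth model was recently obtained in~\cite{JRS}.

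\emph{Throughout, $c$ and $C$ are positive constants depending only on the model, $|z|=z_1+z_2$, $e_1=(1,0)$, $e_2=(0,1)$, and points of $\mathbb R^2$ are rounded down when lattice points are needed.}

\section{Mean convergence}\label{s:mean}

Let $Z$ be a time homogeneous, irreducible and aperiodic finite Markov chain, emitting pairs $(X_n,Y_n)\in\mathcal A^2$. Our standing hypothesis is:
\begin{itemize}
\item[(S)] when $Z$ is stationary, the processes $X$ and $Y$ have the same law.
\end{itemize}
We exclude the trivial case where $X$ is constant. Enlarging the state space, we take $(X_n,Y_n)$ to be a function of $Z_n$. We write $Z_n=U_n(Z_{n-1})$, where the $U_n$ are iid random maps whose values at distinct states are independent.

The number of consecutive maps needed for their composition to be constant has an exponential tail. Hence so does the number of letters affected by a change of state at a given time. In particular, we may and do take $Z$ stationary and indexed by $\mathbb Z$. When words are cut and joined on a scale $R$, these \emph{junction errors} contribute $O(\ln R)$ in every $L^p$. They are negligible compared with $\sqrt R$, and we omit them from the formulas.

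The \emph{independent model} consists of two independent copies $X$ and $Y$ of the marginal process, driven by maps $(U_i)$ and $(V_j)$. In either model, if $F$ is a function of $n$ letters and one letter changes it by at most a constant, then by~\cite{DP},
\begin{equation}\label{conc}
\E e^{t(F-\E F)}\le e^{Ct^2n},\qquad t\in\mathbb R.
\end{equation}
This holds for any initial distribution. Thus resampling $n$ consecutive maps changes the length of the longest common subsequences by $O(\sqrt n)$ in $L^4$.

Write $X(i,i']=X_{i+1}\cdots X_{i'}$. For $u\le v$ in $\mathbb Z^2$, let $L(u,v)$ be the length of the longest common subsequences of $X(u_1,v_1]$ and $Y(u_2,v_2]$. It is the largest score of a path from $u$ to $v$ with steps $e_1$, $e_2$ and $e_1+e_2$, where a diagonal step into $(i,j)$ scores $\mathbf 1_{X_i=Y_j}$. An optimal path is called a \emph{geodesic}.

In the independent model, set
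\[
f(z)=\E L(0,z),\qquad g(z)=\lim_{n\to\infty}\frac{f(nz)}n,\qquad D=g-f\ge0 .
\]
The function $g$ is concave, homogeneous, symmetric and Lipschitz. Exchanging the tails of two crossing paths gives $f(z+e_1)+f(z-e_1)\le2f(z)$.

Let $\gamma=g(1,1)>0$. Each word of length $n$ has probability at most $Ce^{-cn}$. At most $\binom{n}{\ep n}^2|\mathcal A|^{\ep n}$ words share a subsequence of length $(1-\ep)n$ with a given word. Hence $\gamma<1$. Set
\[
\mu=\gamma/2,\qquad \psi(z)=\mu|z|-g(z)\ge0,\qquad \tL(u,v)=L(u,v)-\mu|v-u| .
\]

\begin{lem}\label{lln}
Assume (S) and let $\ep>0$. There is $M$ such that, with probability tending to one, the following hold for all $u\le v$ in $[0,n]^2$.

(i) $L(u,v)\ge g(v-u)-\ep n$.

(ii) A path from $u$ to $v$ with at most $\sqrt n$ vertices within distance $M$ of the diagonal has score at most $g(v-u)+\ep n$.
\end{lem}

\begin{proof}
Take $r$ large and $M=3r$. If $|z|\le r+1$ and $u$ is farther than $M$ from the diagonal, then by mixing, $\E L(u,u+z)=f(z)+O(re^{-cr})=g(z)+o(r)$.

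For (i), cut the segment $[u,v]$ into pieces of length $r$. After translating it by a small multiple of $\ep n$ if necessary, only $o(n)$ pieces are near the diagonal. Now use~\eqref{conc} and a union bound.

For (ii), cut the path into pieces of length $r$ or $r+1$. There are at most $e^{Cn(\ln r)/r}$ possible sequences of cuts. For each of them, apply~\eqref{conc} to the sum of $L$ over the pieces, and use the superadditivity of $g$.
\end{proof}

The rest of this section concerns the independent model.

\begin{lem}\label{chain}
Let $r,\Delta\ge1$, and assume $D(z)\le\Delta\sqrt{|z|}$ for $|z|\le r+2$. If $p_1,\dots,p_4\in\mathbb R_+^2$ and $|p_i|\le r$, then
\[
\E\sup_{t\in[0,1]^4}\Big(\sum_i t_ig(p_i)-L\big(0,\textstyle\sum_i t_ip_i\big)\Big)_+\le C\Delta\sqrt r .
\]
The same holds for paths ending at $0$.
\end{lem}

\begin{proof}
Expand the $t_i$ in base two. At stage $k\le\log_2r$, move by $2^{-k}p_i$ for each $i$ whose $k$th digit is one. At most $4\cdot16^k$ segments can occur at that stage. By~\eqref{conc}, the largest value of $g-L$ among them has mean at most $C(\Delta+\sqrt k)\sqrt{2^{-k}r}$. Sum over $k$ and use superadditivity.
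\end{proof}

Since nothing is known about the curvature of $g$, we measure transversal distances by $g$ itself. For $z=(a,b)$ and $|t|\le a$, let
\[
\theta_z(t)=2g(z)-g(z+te_1)-g(z-te_1),\qquad
\rho(z)=\max\{t\in[0,a]:\theta_z(t)\le\sqrt b\}.
\]
Let $\lambda_z$ be a supergradient of $g$ at $z$, and $L_z(u,v)=L(u,v)-\lambda_z\cdot(v-u)$. By concavity, for $|t|\le\rho(z)$,
\begin{equation}\label{rho1}
0\le\lambda_z\cdot(z+te_1)-g(z+te_1)\le\sqrt b,\qquad \psi(z+te_1)\le2\psi(z)+\sqrt b .
\end{equation}
Concavity also gives $\rho(z)\le\rho(2z)\le2\rho(z)$, and
\begin{equation}\label{rho2}
|t|\le\rho(z)\Big(1+\frac{\theta_z(t)}{\sqrt b}\Big)\ \text{ if }|t|\le a,\qquad
\rho(z+te_1)\ge\frac{\rho(z)}4\ \text{ if }|t|\le\frac{\rho(z)}2 .
\end{equation}
For $0<\eta\le1$, the \emph{connection cost} at $u$ is
\[
\Xi(u)=\max_{|t|\le\eta\rho(z)}\max\big\{0,\,-L_z(u,u+\eta z+te_1),\,-L_z(u-\eta z-te_1,u)\big\}.
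\]
Lemma~\ref{chain}, applied to $\eta(z\pm\rho(z)e_1)$, gives $\E\Xi\le C\Delta\sqrt{\eta|z|}$ when $\eta|z|\ge1$. Moreover, $\Xi$ satisfies~\eqref{conc} with $n=C\eta|z|$.

\begin{prop}\label{root}
For all $z$, $D(z)\le C\sqrt{|z|}$.
\end{prop}

\begin{proof}
By symmetry, take $z=(a,b)$ with $0<a\le b$. We have
\[
L(0,2z)=\max_{|t|\le a}\{L(0,z+te_1)+L(z+te_1,2z)\}.
\]
The concavity of $f$ and~\eqref{conc} give $f(2z)\le2f(z)+C\sqrt{b\ln 2b}$. Iterating, $D(z)\le C\sqrt{b\ln2b}$.

Next, let $z'=(1+\eta)z$, and round $t$ toward zero to a point $t_m=m\eta\rho(z)$. Prolong the first path to $z'+t_me_1$, and start the second one at $(1-\eta)z+t_me_1$. This gives $L_z(0,2z)\le\max_mT_m$, where
\begin{equation}\label{Tm}
T_m=L_z(0,z'+t_me_1)+L_z((1-\eta)z+t_me_1,2z)+\Xi_m ,
\end{equation}
and $\Xi_m$ is the sum of the connection costs at the two new points.

Let $\Delta=\Delta(r)=1+\max_{|p|\le r}D(p)/\sqrt{|p|}$, and suppose $|z'|\le r$. By the concavity of $f$ and~\eqref{rho2},
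\begin{equation}\label{ETm}
\E T_m\le-\max\{2D(z'),(\eta|m|-2)\sqrt b\}+C\Delta\sqrt{\eta b}.
\end{equation}
Summing $\E e^{T_m/\sqrt b}$ over $m$, we obtain
\[
D(2z)\ge2D(z')-C\Delta\sqrt{\eta b}-C\sqrt b\,\ln(\Delta/\eta).
\]
Fix a small $\eta$, and let $z'$ attain the maximum defining $\Delta(r)$. If $\Delta(r)$ exceeds a certain constant, it follows that $\Delta(2r)\ge\frac54\Delta(r)$. Iterating this would contradict $\Delta(r)=O(\sqrt{\ln r})$.
\end{proof}

The \emph{cell} of $(u,u+z)$ is the set of pairs $(u+se_1,u+z+te_1)$ with $|s|,|t|\le\rho(z)/4$. Let $W$ be the maximum of $|L(u',v')-g(v'-u')|$ over the pairs $(u',v')$ of the cell. Compare each pair with $(u-z/4,u+5z/4)$ and with $(u+z/4,u+3z/4)$, using connection costs. By Proposition~\ref{root} and~\eqref{conc},
\begin{equation}\label{cell}
\E e^{W/\sqrt{|z|}}\le C .
\end{equation}

\section{Pieces of an optimal alignment}\label{s:pieces}

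Fix a rule for choosing geodesics. A model is \emph{delocalized} if, for every $M$, the expected number of $t\le N$ such that $(t,t)$ is within distance $M$ of the geodesic from $0$ to $(N,N)$ is $o(N)$. Otherwise it is \emph{localized}.

We study the geodesic from $0$ to $z_N$ in two situations.
\begin{itemize}
\item[(I)] The words are independent, $z_N$ has second coordinate $N+o(N)$, and $\psi(z_N)=o(N)$. The point $z_N$ may be randomized independently of the words.
\item[(II)] The model is delocalized and $z_N=(N,N)$.
\end{itemize}
In both, $\E\tL(0,z_N)\ge-o(N)$, by Lemma~\ref{lln}.

Let $R$ be a power of two, and let $j$ be uniform in $\{0,\dots,N\}$. The \emph{$R$-piece} is the pair $(u,v)$ of first points of the geodesic on rows $j$ and $j+R$. Put $z=v-u$, and let $h$ be the largest power of two not exceeding $1\vee\rho(z)/16$. Round $u_1$ and $v_1$ down to multiples of $h$, obtaining $u^\circ$, $v^\circ$ and $z^\circ=v^\circ-u^\circ$. The \emph{label} of the piece is $(h,u^\circ,v^\circ)$. By~\eqref{rho2} and~\eqref{rho1}, $(u,v)$ lies in the cell of $(u^\circ,v^\circ)$, and $\psi(z^\circ)\le2\psi(z)+\sqrt R$.

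The \emph{windows} of the piece are $X(u_1^\circ-z_1^\circ/4,v_1^\circ+z_1^\circ/4]$ and $Y(j,j+R]$. The piece is \emph{ordinary} if $\min(z_1^\circ,z_2^\circ)\ge\mu|z^\circ|/2$ and, in situation (II), the index sets of its two windows are disjoint. When the first condition fails,
\begin{equation}\label{thin}
\tL(u,v)\le-\mu|z|/3,\qquad \mu|z|/3\le\psi(z)\le\mu|z| .
\end{equation}

\begin{prop}\label{ent}
Every subsequence has a further subsequence for which there are numbers $J(R)\ge1$, with $\sum_{m\le n}J(2^m)\le Cn$, such that the following hold.

(i) $\limsup_N\E\psi(z)\le CJ(R)\sqrt R$.

(ii) Let $\zeta\ge0$ be a function of the label and the windows. Assume that $\E e^\zeta\le C'$ for every fixed ordinary label, when the windows are independent and stationary. Then
\[
\limsup_N\E[\zeta\mathbf 1_{\text{ordinary}}]\le C(J(R)+\ln C').
\]
\end{prop}

\begin{proof}
Cut the geodesic along the rows $j+R\mathbb Z$, and let $Q_R$ be the sequence of labels. Let $H$ denote entropy given $j$ and $z_N$. Pass to a subsequence along which
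\[
J(R)=1+\lim_N\frac RNH(Q_R),\qquad \alpha(R)=\lim_N\E\ln h
\]
exist for all $R$. The mean width of a piece is $O(R)$, so both are at most $C\ln2R$.

For (ii), fix a possible value $Q$ of $Q_R$. The index set of each window of an ordinary piece meets boundedly many others. Hence the ordinary pieces split into $C_0$ classes, within each of which the windows are disjoint. (In situation (I), only windows of the same word need to be separated.) The joint law of $n$ disjoint stretches of a stationary finite chain is at most $C^n$ times the product of their laws. Let $\Phi_Q$ be $C_0^{-1}$ times the sum of $\zeta$ over the ordinary pieces. H\"older's inequality gives
\[
\ln\E e^{\Phi_Q}\le C(1+\ln C')N/R .
\]
By Jensen's inequality, $\E\Phi_{Q_R}\le H(Q_R)+\max_Q\ln\E e^{\Phi_Q}$, as in~\cite{RZ}. This proves (ii).

For (i), an ordinary piece satisfies $\psi(z)\le-\tL(u,v)+W$, and a piece as in~\eqref{thin} satisfies $\psi(z)/3\le-\tL(u,v)$. The remaining pieces have size $O(R)$, and their expected number is $o(N)$ by delocalization. Sum over the pieces, and apply (ii) to~\eqref{cell}.

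It remains to bound $J$. Let a $2R$-piece with displacement $2p$ and mesh $h$ split into $R$-pieces with displacements $p\pm te_1$. Put
\[
\kappa=2+\big(\psi(p+te_1)+\psi(p-te_1)\big)/\sqrt R .
\]
By~\eqref{rho2}, $|t|\le\kappa\rho(p)$ and $\rho(p\pm te_1)\le\max\{2|t|,4\rho(p)\}$. So the mesh $h'$ of either half is at most $C\kappa h$. Its endpoints are within $C\kappa h$ of positions determined by the label of the $2R$-piece. Given that label, the label of the half is therefore specified by three integers of size at most $C\kappa^2h/h'$.

An integer variable $T$ has entropy at most $2\E\ln(2+|T|)+C$. Using (i) to bound $\E\ln\kappa$, we get
\[
J(R)\le\tfrac12J(2R)+C\ln(2+J(R))+C_1\big(\alpha(2R)-\alpha(R)\big).
\]
Bound the second term by $J(R)/4+C$ and sum over $R<2^n$. The last term telescopes, and the claim follows.
\end{proof}

\begin{rem}\label{good}
(i) Call $R$ \emph{$A$-good} if $J(2^iR)\le A(1+i)^3$ for all $i\ge0$. Among the scales $2^m$, $m\le n$, the proportion which are not $A$-good is at most $C/A$.

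(ii) Let $N\to\infty$, and then let $R\to\infty$ through $A$-good scales. By~\eqref{thin}, the piece is ordinary with probability tending to one. Suppose that an event has probability at most $p$ for each fixed label. Taking $\zeta$ to be $\ln(1/p)$ times its indicator shows that it has probability at most $CA/\ln(1/p)$ for the selected windows. Thus \emph{bounds in probability which hold uniformly over the labels, for independent windows, remain valid for the windows selected by the geodesic}. By conditioning, the events may also involve additional independent randomness.
\end{rem}

\section{Independent words}\label{s:ind}

In this section the words are independent. For a word $y$ of length $n$, let $B(y)$ be the expected length of the longest common subsequences of $X(0,n]$ and $y$, minus $f(n,n)$.

\begin{thm}\label{ind}
If $|z|\to\infty$ and $\psi(z)=o(|z|)$, then
\begin{equation}\label{exp}
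\big\|L(0,z)-g(z)-B(X(0,z_1])-B(Y(0,z_2])\big\|_2=o(\sqrt{|z|}).
\end{equation}
In particular, $\E LC_n=\gamma n-o(\sqrt n)$. Moreover, uniformly in $m\le n$,
\begin{equation}\label{add1}
\|B(Y(0,n])-B(Y(0,m])-B(Y(m,n])\|_2=o(\sqrt n),
\end{equation}
and, with $R$ running through the powers of two,
\begin{equation}\label{add2}
\lim_{R\to\infty}\limsup_{n\to\infty}\frac1n\Big\|B(Y(0,n])-\sum_{k\le n/R}B(Y((k-1)R,kR])\Big\|_2^2=0 .
\end{equation}
\end{thm}

We need the following fact, which is proved in the Appendix.

\begin{prop}\label{diff}
The function $g$ is differentiable at every $z\ne0$ with $\psi(z)=0$.
\end{prop}

The even convex function $\psi(1+t,1-t)$ vanishes exactly on an interval $[-t_0,t_0]$, with $0\le t_0<1$. Put $\varphi(t)=\psi(1+t_0+t,1-t_0-t)$, so that
\[
\psi(z)=\tfrac12|z|\,\varphi(\tau(z)),\qquad \tau(z)=\big(|z_1-z_2|/|z|-t_0\big)_+ .
\]
The gradient of $\psi$ at $z$ is at most $C\varphi'(\tau(z))$, and $\varphi'(0)=0$ by Proposition~\ref{diff}. For large $R$, define $s(R)$, $w(R)$ and $q(R)$ by
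\[
\varphi(s(R))=R^{-1/2},\qquad w(R)=Rs(R),\qquad q(R)=\sqrt R\,s(R).
\]
By convexity, $s$ decreases to $0$, $q$ is nondecreasing, and $\sqrt2\le w(2R)/w(R)\le2$.

Fix $z_0=(1,\beta)$ on an extreme ray of the cone $\{\psi=0\}$. If $t_0=0$, then $\beta=1$.

\subsection{The response to an edit}

Let $a_N/N\to1/\beta$, let $b_N$ be uniform in $[N,N+N^{1/3}]$, and put $F_N=L(0,(a_N,b_N))$. Move the origin of $Y$ to the uniform position $j$. For an interval $I$ and a string $\xi$ of maps, of any length, let $\Gamma(I,\xi)$ be the change in $F_N$ when the maps $V_i$, $i\in I$, are replaced by $\xi$. Up to a junction error, $|\Gamma(I,\xi)|\le|I|+|\xi|$.

Along a subsequence as in Proposition~\ref{ent}, the pair $(V,\Gamma)$ converges in law, jointly with the $R$-pieces (recentered) and their windows for all $R$. We call the limit a \emph{system}. An edit acts on $(V,\Gamma)$ by changing $V$ and taking differences of $\Gamma$. Because $j$ and $b_N$ are uniform, the law of $(V,\Gamma)$ is invariant under shifts, and under the replacement of an interval by any fixed number of fresh iid maps.

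Let $\E_I$ be the average over resampling the maps in $I$, which is an orthogonal projection. Let $\partial_I=-\E_\xi\Gamma(I,\xi)$, where $\xi$ is fresh and $|\xi|=|I|$. This is the limit of $F_N-\E_IF_N$.

\begin{lem}\label{lin}
For each power of two $l$, there is a random function $\chi$ of $l$ maps, centered under their iid law, with the following properties. Its $L^2$ norm satisfies $\E\|\chi\|^4\le Cl^2$. It is unchanged when an interval $(0,m]$ is replaced by a fresh string of any length. Finally, let $\Lambda(\xi)$ be the sum of $\chi$ over the successive blocks of length $l$ of $\xi$. Then
\[
\ep_l:=\limsup_{m\to\infty,\ l\mid m}m^{-1/2}\|\partial_{(0,m]}-\Lambda(V(0,m])\|_2\longrightarrow0\quad\text{as }l\to\infty .
\]
\end{lem}

\begin{proof}
By the Efron--Stein inequality, $\nu(m)=\|\partial_{(0,m]}\|_2^2$ is subadditive. So $\nu(m)/m$ converges to its infimum $\nu_\infty$. Split $I=(0,m]$ into blocks $I_i$ of length $l$, and let $\chi_i$ be the function $\Gamma(I_i,\cdot)$, centered. In the Hoeffding decomposition of $\partial_I$ with respect to these blocks, the linear part is $\sum_i(\E_I\chi_i)(V(I_i))$. The remainder has squared norm at most
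\[
\sum_i\|\partial_{I_i}\|_2^2-\|\partial_I\|_2^2\le m(\nu(l)/l-\nu_\infty).
\]

Rotating the content of $I$ cyclically by $k$ blocks changes $\partial_I$ by $O(kl)$ in $L^2$. Averaging over $k<k_0$, we may therefore replace each $\chi_i$ by an average of $k_0$ consecutive ones, at a cost $O(k_0l)$. By the mean ergodic theorem, these averages converge in $L^2$ to some $\bar\chi$ as $k_0\to\infty$. The projections $\E_{(0,m]}$ decrease, so $\E_{(0,m]}\bar\chi$ converges to some $\chi$. The blocks contribute orthogonally, and so $\ep_l^2\le\nu(l)/l-\nu_\infty$. The moment bound follows from $\|\partial_{I_i}\|_4\le C\sqrt l$.

Finally, $\chi$ is the limit of $\chi^{(m)}=(l/m)\sum_i\E_I\chi_i$, which does not depend on the content of $I$. Inserting or deleting $k$ maps just after $I$ changes $\partial_I$ by $O(k)$ in $L^2$. By orthogonality, it changes $\chi^{(m)}$ by $O(k\sqrt{l/m})$. This gives the invariance.
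\end{proof}

Insert fresh maps at the origin, one at a time, and let $c_k+\mu k$ be the resulting value of $\Gamma$ after $k$ insertions. For $k<0$, delete $V_1,\dots,V_{|k|}$ instead. Given $\chi$, the process $(c_k)_{k\in\mathbb Z}$ has stationary increments. Let $k_R$ be the largest power of two below $c_0w(R)$, where $c_0$ is a small constant.

\begin{lem}\label{flat}
(i) $\E[c_k\mid\chi]=0$ for all $k$.

(ii) For each $A$, the variables $c_k/\sqrt R$, with $R$ large and $A$-good and $|k|\le k_R$, form a tight family.
\end{lem}

\begin{proof}
Let $\Omega^\pm(k)=\max_{0\le i\le k}(-c_{\pm i})$. We claim that, for $k\le R/8$,
\begin{equation}\label{drop}
\Omega^\pm(k)\le\psi(z^\circ\pm4ke_2)\mathbf 1_{\text{ordinary}}+T,\qquad \E T\le CJ(R)\sqrt R .
\end{equation}
Indeed, keep the geodesic outside the $R$-piece. If the piece is ordinary, join the midpoint of $(u^\circ,v^\circ)$ to its two ends in the edited words. To do so, apply Lemma~\ref{chain} with multiples of $z^\circ\pm\rho(z^\circ)e_1$, and with $z^\circ/4$ and $z^\circ/4\pm ke_2$. The old piece has $\tL(u,v)\le W$. Proposition~\ref{ent} bounds the means of $W$, of $\psi(z^\circ)$, and of the errors in Lemma~\ref{chain}. If the piece is not ordinary, then $\Omega^\pm(k)\le CR\le C\psi(z)$ by~\eqref{thin}. This proves~\eqref{drop}.

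Take $R\asymp k^{3/2}$. Since $J(R)\le C\ln R$ and $\varphi'(0)=0$, \eqref{drop} shows that $\Omega^\pm(k)/k\to0$ in probability. Now $c_k$ has the law of $-c_{-k}$, and $c_k/k$ is bounded in $L^2$. So $c_k/k\to0$ in $L^1$. As $\E[c_k\mid\chi]$ is linear in $k$, (i) follows.

For (ii), use in~\eqref{drop} the sign which moves $z^\circ$ toward the diagonal. If $c_0$ is small, this gives
\begin{equation}\label{peak}
\E\min\{\Omega^+(k_R),\Omega^-(k_R)\}\le CJ(R)\sqrt R .
\end{equation}
We telescope this bound, in the manner of Marchaud's inequality. For $I=[i,i']$, put $\omega(I)=c_i+c_{i'}-2\min_Ic$. If $I$ is split into halves $I'$ and $I''$, then
\[
\omega(I')+\omega(I'')=\omega(I)+2\min\{\Omega^+(|I|/2),\Omega^-(|I|/2)\},
\]
where the $\Omega^\pm$ are measured from the midpoint. Let $R'=2^nR$, and cut $[0,k_{R'}]$ into intervals $I$ of length $k_R$. By~\eqref{peak}, the average of $\omega(I)/k_R$ over these intervals is
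\begin{equation}\label{tel}
\frac{\omega([0,k_{R'}])}{k_{R'}}+T',\qquad T'\ge0,\qquad \E T'\le C\sum_{i=0}^n\frac{J(2^iR)}{q(2^iR)} .
\end{equation}

Fix a large $n_1$, and let $n$ be the first integer $n\ge n_1$ with $s(2^nR)\le2^{-n/4}s(R)$. For $i\le n$ we have $q(2^iR)\ge2^{(i-1-n_1)/4}q(R)$. So the sum in~\eqref{tel} is at most $C(n_1,A)/q(R)$.

If there is no such $n$, let $n\to\infty$. The first term of~\eqref{tel} then tends to zero in probability.

Otherwise, Proposition~\ref{ent}(i) shows that the $R'$-piece satisfies $\tau(z^\circ)\le s(R)/4$, except with probability $CA(1+n)^32^{-n/4}$. Since $\varphi'(s(R)/2)\le2/q(R)$, on that event
\[
\psi(z^\circ\pm4k_{R'}e_2)\le\psi(z^\circ)+Ck_{R'}/q(R).
\]
By~\eqref{drop}, the first term of~\eqref{tel} is then $O_\PP(1/q(R))$, outside an event whose probability tends to zero as $n_1\to\infty$.

The variables $\omega(I)$ are identically distributed, and $k_R/q(R)\le\sqrt R$. Hence $\omega([0,k_R])/\sqrt R$ is tight, and so is $\Omega^\pm(k_R)/\sqrt R$. This proves (ii).
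\end{proof}

\subsection{Identification of the response}

Let $\rho_r\asymp w(r)=o(r)$ be the analogue of $\rho(rz_0)$ in the direction $e_2$. Given $M$ and $\eta$, fix an integer in $[\eta\rho_r/2,\eta\rho_r]$, and let $\mathcal G$ be the set of its multiples in $[-M\rho_r,M\rho_r]$. Put
\[
\widehat L=\max_{t,t'\in\mathcal G}\tL(te_2,\,rz_0+t'e_2).
\]
Thus $\widehat L=\widehat L(x,\xi)$ is the best centered score of a word $x$ of length $r$ against one of boundedly many \emph{crops} of a string $\xi$ of maps. The crop with $t=t'=0$ is the \emph{core} $\xi^\circ$.

\begin{lem}\label{supply}
For each $\ep>0$ there are $M$ and $\eta$ such that $\E\widehat L\ge-\ep\sqrt r$ for all large $r$.
\end{lem}

\begin{proof}
Let $z=(1-2\eta)rz_0$, with $\eta\le1/4$. The geodesic from $0$ to $nz$ passes through points $iz+t_ie_2$. Suppose $t_i$ is within $\rho_r$ of $m\rho_r$. Prolong both parts of the geodesic by $rz_0$, as in~\eqref{Tm}. This bounds $\tL(0,nz)$ by a variable of mean at most $(C(n)-|m|)\sqrt r$. By~\eqref{conc}, Proposition~\ref{root} and a union bound over $i$ and $m$, there is $M=M(n)$ such that, with probability at least $1/2$,
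\[
\tL(0,nz)\ge-C\sqrt{nr}\qquad\text{and}\qquad \max_i|t_i|\le(M-1)\rho_r .
\]

On this event, prolong each of the $n$ portions of the geodesic by $\eta rz_0$ at both ends, to points of the grid. Then $\tL(0,nz)\le\sum_i(\widehat L_i+\Xi_i)$. Here $\widehat L_i$ is a translate of $\widehat L$, and $\Xi_i$ bounds the connection costs over the grid, so that $\E\Xi_i\le C\sqrt{\eta r\ln(M/\eta)}$. The sum has standard deviation $O(\sqrt{nr})$. Therefore
\[
\E\widehat L\ge-C\sqrt{r/n}-C\sqrt{\eta r\ln(M/\eta)} .
\]
Choose $n$ large, and then $\eta$ small.
\end{proof}

\begin{prop}\label{uniq}
Let $\chi$ and $\chi'$ come from two independent systems for the same ray. Then $\E\|\chi-\chi'\|^2=o(l)$ as $l\to\infty$.
\end{prop}

\begin{proof}
Fix $\delta>0$, and take $M$ and $\eta$ from Lemma~\ref{supply} with $\ep=\delta/4$. Let $\widehat B(\xi)=\E_x\widehat L(x,\xi)-\E\widehat L$, which does not depend on the system. Consider the event, determined by $\chi$,
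\[
\mathcal E=\{\E_\xi|\widehat B(\xi)-\Lambda(\xi^\circ)|\ge\delta\sqrt r\}.
\]
It suffices to show that, for all large $l$, there are arbitrarily large $r$ for which $\PP(\mathcal E)\le\delta$ in both systems. Indeed, the central limit theorem in $\xi$ then gives $\|\chi-\chi'\|\le C\delta\sqrt l$ with probability at least $1-2\delta$, and the fourth moment bound finishes the proof.

Let $K$ be a large power of two, let $R$ be $A$-good, and put $r=R/(4\beta K)$. The constant $A$, chosen below, does not depend on $K$. We let $R\to\infty$, then $l\to\infty$, then $K\to\infty$. The expressions $O_\PP$ and ``with high probability'' refer to this iterated limit. The mesh of $\mathcal G$ and all lengths of strings are taken to be multiples of $l$.

The $R$-piece satisfies $z=Rz_0/\beta+o_\PP(R)$. To see this, note that $\E\psi(z)=o(R)$, that the ray is extreme, and that $\E z\to Rz_0/\beta$ as $N\to\infty$. The last fact holds because the first and last $R$ rows of the geodesic span $o(N)$ columns, by the law of large numbers.

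\emph{Step 1: a favorable word.} In the window of $X$, take $K$ consecutive words $x_1,\dots,x_K$ of length $r$, starting at $u_1^\circ+z_1^\circ/4$. For each $i$, draw two fresh strings, and let $\xi_i$ be the one with the larger value of $\widehat B(\xi)-\Lambda(\xi^\circ)$. Given the system, the $\xi_i$ are iid, with a density at most $2$ which depends only on $\chi$. On $\mathcal E$, the conditional mean of $\widehat B(\xi_i)-\Lambda(\xi_i^\circ)$ is at least $\delta\sqrt r/2$.

Replacing $\widehat L(x_i,\cdot)$ by $\E_x\widehat L(x,\cdot)$ changes the conditional mean of $\sum_i\widehat L(x_i,\xi_i)$ by at most
\[
2\,\E_\xi\Big|\sum_i\big(\widehat L(x_i,\xi)-\E_x\widehat L(x,\xi)\big)\Big| .
\]
This is $O_\PP(\sqrt R)$, by~\eqref{conc} and Remark~\ref{good}. The conditional variances add up to $O_\PP(R)$. Hence, on $\mathcal E$,
\begin{equation}\label{gain}
\sum_i\big(\widehat L(x_i,\xi_i)-\Lambda(\xi_i^\circ)\big)\ge\tfrac14\delta K\sqrt r-O_\PP(\sqrt R).
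\end{equation}
Let $\beta r+d_i$ be the length of the best crop of $\xi_i$, so that $|d_i|\le CMw(r)$. The same argument, using the mixing of the $x_i$, gives a function $\bar d$ of $\chi$ such that
\begin{equation}\label{drift}
\sum_id_i=K\bar d+O_\PP(\sqrt K\,w(r)).
\end{equation}

\emph{Step 2: inserting it.} We replace $V(0,R]$ by a string $\xi$ of length $R+k$. It consists of $R/4$ fresh maps, the $K$ best crops, a fresh \emph{filler} of length $R/4-\sum_id_i+k$, and $R/4$ further fresh maps. Align the two outer parts with the outer quarters of the piece, and the crops with the $x_i$. The filler is left with the displacement
\[
p=z^\circ/2-Krz_0+\big(k-\textstyle\sum_id_i\big)e_2 .
\]

Let $\Delta\approx c\delta Rs(r)$, with $c$ small. By Proposition~\ref{ent}(i), $\tau(z^\circ)\le s(r)$ with high probability. Then $\tau(p)\le CMs(r)$ when $k=0$. So we can choose
\begin{equation}\label{choice}
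k\in\Delta\mathbb Z,\quad |k|\le n_0\Delta,\qquad\text{such that}\qquad \tau(p)\le C\Delta/R,
\end{equation}
where $n_0$ depends on $\delta$ but not on $K$. For any such $k$, the convexity of $\varphi$ gives $\psi(p)\le\delta K\sqrt r/16$.

The filler has $O(K)$ possible lengths, and we take it to be a prefix of a single fresh string. By Proposition~\ref{root}, \eqref{conc} and Remark~\ref{good}, its centered score is at least $-\psi(p)-O_\PP(\sqrt{R\ln K})$. The outer parts have centered scores at least $-O_\PP(\sqrt R)$, by Lemma~\ref{chain}. The old piece has centered score at most $W=O_\PP(\sqrt R)$. Thus
\begin{equation}\label{low}
\Gamma((0,R],\xi)-\mu k\ge\sum_i\widehat L(x_i,\xi_i)-\tfrac1{16}\delta K\sqrt r-O_\PP(\sqrt{R\ln K}).
\end{equation}

On the other hand, the number of possible choices of samples, crops and $k$ depends only on $K$ and $\delta$. For each fixed choice, $\xi$ is a fresh iid string. Apply Lemma~\ref{lin} to the system with $k$ insertions and to the system containing $\xi$. Simultaneously for all choices,
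\[
\Gamma((0,R],\xi)-\mu k=c_k+\Lambda(\xi)-\Lambda(V(0,R])+\text{error},
\]
where the largest error is at most $(C(K,\delta)\ep_l+o(1))\sqrt R$ in $L^2$. Crops differ from cores by $o(r)$ maps, so $\Lambda(\xi)=\sum_i\Lambda(\xi_i^\circ)+O_\PP(\sqrt R)$. Combining this with~\eqref{gain} and~\eqref{low}, we conclude that, with high probability,
\begin{equation}\label{rise}
\text{on }\mathcal E,\ \text{every $k$ as in~\eqref{choice} satisfies } c_k\ge\tfrac18\delta K\sqrt r .
\end{equation}

\emph{Step 3: the case $\limsup\ln q(R)/\ln R>0$.} The increments of $\log_2q(2^m)$ lie in $[0,1/2]$. So there is $c_1>0$ such that, for every large $K$, the scales with $q(R)\ge K^{c_1}q(r)$ have upper density at least $c_1$.

Let $R^+\ge R$ be the first scale with $k_{R^+}\ge n_0\Delta$. The ratio $R^+/R$ is bounded for fixed $K$, and the multiplicity of $R\mapsto R^+$ is bounded by an absolute constant. If $A$ is large, there are therefore arbitrarily large $R$ as above for which $R$ and $R^+$ are $A$-good in both systems. For these,
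\[
\sqrt{R^+}=\frac{w(R^+)}{q(R^+)}\le C(\delta)\frac{Kw(r)}{q(R)}\le C(\delta)K^{1-c_1}\sqrt r .
\]
By Lemma~\ref{flat}(ii), the $2n_0+1$ variables $c_k$ in~\eqref{choice} are $O_\PP(\sqrt{R^+})$. So~\eqref{rise} forces $\PP(\mathcal E)\le\delta$ when $K$ is large.

\emph{Step 4: the case $\ln q(R)/\ln R\to0$.} By the rising sun lemma, the scales $R$ such that $q(R')\ge(R'/R)^{1/4}q(R)$ for all smaller scales $R'$ have density one. Choose $R$, good in both systems, such that $R$ and the power of two nearest to $r$ have this property. Then
\[
s(R)\le CK^{-1/4}s(r),\qquad \varphi(ts(r))\le Ct^2/\sqrt r\quad(t\ge1).
\]
We have $\tau(z^\circ)=O_\PP(s(R))$. By~\eqref{drift}, the value $k=\Delta\lfloor K\bar d/\Delta\rfloor$, which is a function of $\chi$, therefore satisfies~\eqref{choice} with high probability.

By convexity, $\varphi'(ts(r))\le Ct/q(r)$ for $t\ge1$, and $\tau/s(r)\le1+\sqrt r\,\varphi(\tau)$. For an ordinary piece, it follows that
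\[
\psi(z^\circ\pm4ke_2)\le C(\delta)\big(K\sqrt r+\psi(z^\circ)\big).
\]
Now~\eqref{drop} gives $c_k\ge-C(\delta)(K\sqrt r+T)$, with $\E T\le CA\sqrt R$. By Lemma~\ref{flat}(i) and~\eqref{rise},
\[
0=\E[c_k\mathbf 1_{\mathcal E}]\ge\big(\tfrac18\delta\,\PP(\mathcal E)-o(1)\big)K\sqrt r .
\]
Again $\PP(\mathcal E)\le\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ind}]
Fix a reference system, and let $\Lambda_l$ be the block sum built from the deterministic function $\E\chi$. Given $X$, apply the Efron--Stein inequality to $F_N$ minus this block sum, using long blocks at a uniform offset. The offset and the randomization of $b_N$ change $F_N$ by $o(\sqrt N)$, and can then be removed. Lemma~\ref{lin} and Proposition~\ref{uniq} give
\begin{equation}\label{ES}
\lim_{l\to\infty}\limsup_N\frac1N\big\|F_N-\E[F_N\mid X]-\Lambda_l(V(0,N])\big\|_2^2=0
\end{equation}
along any subsequence defining a system. In particular, the $\Lambda_l$ are Cauchy for the variance per letter. Hence~\eqref{ES} holds along the whole sequence.

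Define $B_0$ like $B$, but with $X(0,n/\beta]$ in place of $X(0,n]$, and centered. Averaging~\eqref{ES} over $X$ shows that $\Lambda_l$ approximates $B_0$ in the same sense. This gives~\eqref{add1} for $B_0$. It also gives~\eqref{add2}, since the covariances of the errors on successive blocks decay geometrically. Let $B_1$ be the corresponding function for the mirror image of the ray. Exchanging the roles of the words, we obtain
\begin{equation}\label{ray}
L(0,z)=f(z)+B_1(X(0,z_1])+B_0(Y(0,z_2])+o(\sqrt{|z|})\quad\text{in }L^2,
\end{equation}
whenever $|z|\to\infty$ and the direction of $z$ tends to that of $z_0$.

For such $z=(a,b)$ we have $\rho(z)=o(b)$, because the ray is extreme. Return to~\eqref{Tm}, which is valid whenever $a\le Cb$. By~\eqref{ETm}, the terms with $|m|>\eta^{-2}$ add at most $\eta\sqrt b$ to $\E\max_mT_m$, for small $\eta$. For the other terms, \eqref{ray} shows that $T_m-\Xi_m$, once centered, does not depend on $m$, up to $o(\sqrt b)$. Hence
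\[
D(2z)\ge2D((1+\eta)z)-C\sqrt{\eta b\ln(1/\eta)}-o(\sqrt b).
\]
Let $D^*$ be the upper limit of $D(z)/\sqrt{|z|}$ over such $z$, which is finite. Letting $\eta\to0$ gives $\sqrt2D^*\ge2D^*$. So $D^*=0$, and $f$ may be replaced by $g$ in~\eqref{ray}. If $t_0=0$, the proof is complete.

If $t_0>0$, write a point of the cone $\{\psi=0\}$ as $z=p+p'$, with $p$ and $p'$ on the two extreme rays. The variable $L(0,z)-L(0,p)-L(p,z)$ is nonnegative, with mean $o(\sqrt{|z|})$. By~\eqref{conc}, it is $o(\sqrt{|z|})$ in $L^2$. The same holds with $p$ and $p'$ exchanged. Take $z$ on the diagonal, compare the two resulting expansions, and condition on the first $m=\min(p_2,p_2')$ maps of $Y$. This gives $\|B_0(Y(0,m])-B_1(Y(0,m])\|_2=o(\sqrt m)$. So~\eqref{exp} holds, with $B_0$, for every limiting direction in the cone. Averaging over $X$ on the diagonal shows that $B_0$ may be replaced by $B$.
\end{proof}

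\begin{cor}\label{unif}
Let $z=(a,b)$, with $b\to\infty$ and $\psi(z)=o(b)$. Define $L'$ using $X$ and an independent copy $Y'$ of $Y$. Then, uniformly over the cell of $(0,z)$,
\[
L'(u,v)-L(u,v)=B(Y'(0,b])-B(Y(0,b])+o_\PP(\sqrt b).
\]
\end{cor}

\begin{proof}
Round $u$ and $v$ to points $\bar u$ and $\bar v$ of a grid of mesh $\eta\rho(z)$. Up to connection costs, $L_z(u,v)$ lies between $L_z(\bar u+\eta z,\bar v-\eta z)$ and $L_z(\bar u-\eta z,\bar v+\eta z)$. There are $O(\eta^{-2})$ grid pairs. By~\eqref{exp}, \eqref{add1}, \eqref{rho1} and concavity, both bounds equal
\[
g(\bar v-\bar u)-\lambda_z\cdot(\bar v-\bar u)+B(X(\bar u_1,\bar v_1])+B(Y(0,b]),
\]
up to a uniform error $O_\PP(\sqrt{\eta b\ln(1/\eta)})+o_\PP(\sqrt b)$. Do the same for $L'$, subtract, and let $\eta\to0$.
\end{proof}

\section{The limiting law}\label{s:clt}

We now state our main result. The function $B$ is that of the independent model with the same marginal law.

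\begin{thm}\label{main}
Let $(Z,(X,Y))$ be a hidden Markov model over a finite alphabet, where $Z$ is a time homogeneous, irreducible and aperiodic finite Markov chain with an arbitrary initial distribution. Assume (S). Then~\eqref{clt} holds for some $\sigma\in[0,\infty)$. If the model is delocalized, then moreover
\begin{equation}\label{dep}
\|LC_n-\E LC_n-B(X(0,n])-B(Y(0,n])\|_2=o(\sqrt n).
\end{equation}
\end{thm}

\begin{proof}
Let $x^k$ and $y^k$ be the $k$th blocks of length $R$ of $X$ and $Y$. It suffices to find functions $\Phi_R$ such that
\begin{equation}\label{approx}
\lim_{R\to\infty}\limsup_{n\to\infty}\frac1n\Var\Big(LC_n-\sum_{k\le n/R}\Phi_R(x^k,y^k)\Big)=0 .
\end{equation}
Indeed, the sum is an additive functional of a finite ergodic Markov chain. It satisfies~\eqref{clt} with some $\sigma_R$. By~\eqref{approx}, the $\sigma_R$ converge, and~\eqref{clt} holds for $LC_n$ with their limit.

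\emph{The delocalized case.} Given a subsequence, pass to a further one along which Proposition~\ref{ent} holds both for rows and for columns. Fix $A$ so large that infinitely many scales $R$ are $A$-good for both. Place the blocks at a uniform offset, and let
\[
G=LC_n-\sum_k\big(B(x^k)+B(y^k)\big).
\]
Resample the maps of a uniformly chosen block $(t,t+R]$. This changes its words $(x,y)$ into $(x',y')$, and $LC_n$ and $G$ into $LC_n'$ and $G'$. We let $n\to\infty$, and then $R\to\infty$ through good scales.

One piece of the geodesic crosses the rows $(t,t+R]$, and another crosses the columns $(t,t+R]$. With probability tending to one, both are ordinary and far from $(t,t)$. They are then disjoint. The first uses $y$ but no letter of $x$, and the second uses $x$ but no letter of $y$. Each of $x'$ and $y'$ has the marginal law and is independent of the old words.

Optimize these two pieces anew, and keep the rest of the geodesic. Corollary~\ref{unif} applies to each of them, by Proposition~\ref{ent}(i) and Remark~\ref{good}. Therefore
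\[
LC_n'-LC_n\ge B(x')-B(x)+B(y')-B(y)-o_\PP(\sqrt R),
\]
that is, $G'-G\ge-o_\PP(\sqrt R)$. But $G'-G$ has a symmetric law, and is $O(\sqrt R)$ in $L^4$. So $\E(G'-G)^2=o(R)$. By the Efron--Stein inequality, the variance of $G$, averaged over the offset, is $o(n)$ in the iterated limit.

Together with~\eqref{add2}, which involves only the marginal law, this proves~\eqref{dep} along the subsequence, and hence along the whole sequence. Then~\eqref{approx} holds with $\Phi_R(x,y)=B(x)+B(y)$.

\emph{The localized case.} Write $L_{s,t}=L((s,s),(t,t))$. For $s\le t\le t'$, put
\[
\theta(s,t,t')=L_{s,t'}-L_{s,t}-L_{t,t'}\ge0 .
\]
Let $\mathcal T_n$ be the set of $t$ such that $(t,t)$ is within distance $M$ of the geodesic. For some $M$, we have $\E|\mathcal T_n|\ge cn$ along a subsequence. On triples from $\mathcal T_n$, $\theta\le CM$.

Shift to a uniform origin and take a weak limit. We get a stationary pair $((U_i),\mathcal T)$ with $\PP(0\in\mathcal T)>0$, such that $\theta\le CM$ on triples from $\mathcal T$. Condition on the invariant event that $\mathcal T$ is nonempty. By ergodicity, this does not change the law of $(U_i)$. Now $\theta$ is Lipschitz, and the distance from $t$ to $\mathcal T$ is finite, with a law not depending on $t$. So the family of \emph{all} the variables $\theta(s,t,t')$ is tight. Consequently, uniformly in $t$, $R$ and $n\ge t+R$,
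\begin{equation}\label{split}
LC_n=L_{0,t}+L_{t,t+R}+L_{t+R,n}+O_\PP(1).
\end{equation}

Let $\Phi_R(x,y)$ be the length of the longest common subsequences of $x$ and $y$. By~\eqref{split}, resampling one block changes the difference in~\eqref{approx} by $O_\PP(1)$. The change is also $O(\sqrt R)$ in $L^4$, hence $o(\sqrt R)$ in $L^2$. The Efron--Stein inequality gives~\eqref{approx}.
\end{proof}

\begin{rem}
(i) Hypothesis (S) cannot simply be dropped. Let $X$ and $Y$ be independent, with iid letters uniform on $\{a,b\}$ and on $\{a,c\}$ respectively. Then $LC_n$ is the minimum of two independent binomial variables, and its limit law is not Gaussian. See~\cite{BC} for related examples with a periodic word.

(ii) We do not decide which models are localized, and the theorem does not require it. For dependent delocalized words, we do not claim that $\E LC_n$ can be replaced by a linear centering.
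\end{rem}

\begin{cor}\label{pos}
Let the pairs $(X_i,Y_i)$ be iid, with equal marginals and full support in $\mathcal A^2$. If $\sigma>0$ for the independent model with these marginals, then $\sigma>0$ for $(X,Y)$. In particular, $\sigma>0$ if $\mathcal A=\{0,1\}$ and $\PP(X_1=1)$ is small enough.
\end{cor}

\begin{proof}
By full support, the maximal correlation of $X_1$ and $Y_1$ is less than one. By~\cite{W}, it equals that of $X(0,n]$ and $Y(0,n]$. In the delocalized case, the claim follows from~\eqref{exp} and~\eqref{dep}.

In the localized case, let $\gamma^*=\lim\E LC_n/n$. The counting argument of Section~\ref{s:mean}, applied given $X$, shows that $\gamma^*<1$. By~\eqref{split}, conditioning on $x^k=y^k$ raises $\E LC_n$ by at least $(1-\gamma^*)R-o(R)$. For a large fixed $R$, the covariance of $LC_n$ with the number of such blocks is thus at least $cn$. The Cauchy--Schwarz inequality gives $\sigma>0$.

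The last assertion follows from~\cite{LM}, where $\Var(LC_n)\ge cn$ is proved for independent Bernoulli words with a small enough parameter.
\end{proof}

\appendix
\section{Appendix}

\begin{proof}[Proof of Proposition~\ref{diff}]
We work in the independent model. Suppose that $g$ is not differentiable at a point $z_*=(a_*,1)$ with $\psi(z_*)=0$. By symmetry, take $a_*\le1$. The supergradients at $z_*$ form a segment $[\lambda_-,\lambda_+]$ containing $(\mu,\mu)$. Here $\lambda_+-\lambda_-$ is orthogonal to $z_*$, and has a positive first coordinate.

\emph{Step 1: two stationary functions.} We follow the construction of Busemann functions in~\cite{DH}. View the increments of the functions $v\mapsto L(-Nz_*\pm N^{0.9}e_1,v)$ from a uniform point of $[0,N^{0.7}]^2$, and take a weak limit jointly with the maps. This gives functions $h_\pm$ on $\mathbb Z^2$, with $h_\pm(0)=0$ and stationary increments in $\{0,1\}$. They have the following properties.
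\begin{itemize}
\item[(a)] $L(u,v)\le h_\pm(v)-h_\pm(u)$.
\item[(b)] $T=h_+-h_-$ is nondecreasing along rows and nonincreasing along columns. This follows by exchanging the tails of crossing paths.
\item[(c)] Let $p\in(\mathbb Z\cup\{\infty\})^2$. The \emph{past} of $p$ consists of the increments in $\{v\le p\}$, the $U_i$ with $i\le p_1$, and the $V_j$ with $j\le p_2$. It is independent of the other maps.
\item[(d)] Almost surely, $h_\pm(v)=\lambda_\pm\cdot v+o(\|v\|)$.
\end{itemize}
To check (d), note that the ergodic theorem gives random slopes, whose means are $\lambda_\pm$ by Proposition~\ref{root}. By (a) these slopes dominate $g$, and in the mean they agree with $g$ at $z_*$. So they lie in $[\lambda_-,\lambda_+]$. As their means are the endpoints, they are constant.

On each row, $T$ takes every integer value. Let $\zeta(\ell,j)$ be the leftmost point of row $j$ at which $T=\ell$. Let $\PP^0$ be $\PP$ conditioned on $\zeta(0,0)=0$. Moving the origin to $\zeta(\ell,j)$ is induced by an equivariant bijection of these points, and so it preserves $\PP^0$. Put
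\[
\delta(u,v)=(h_++h_-)(v)-(h_++h_-)(u)-2L(u,v).
\]
This integer is additive along geodesics, and $\delta(u,v)\ge|T(v)-T(u)|$ by (a). Let $d(n)$ be the minimum of $|T(u)|+\delta(u,v)$, over $u$ on row $0$ and $v$ on row $n$. It is nondecreasing, and $\E^0d(n)\le C\,\E\delta(0,nz_*)\le C\sqrt n$.

\emph{Step 2: $d(n)$ stays bounded with positive probability.} Suppose instead that $d(n)\to\infty$, $\PP^0$-almost surely, and fix a large $K$. For $0\le k<K$, define $d_k$ like $d(n)$, using the rows $kn$ and $(k+1)n$. Each $d_k$ has the law of $d(n)$, and $d_k\le d^*:=d(Kn)$. Since $\E^0\ln(1+d(n))\le\frac12\ln n+C$, there are arbitrarily large $n$ with
\begin{equation}\label{log}
\E^0\ln\frac{1+d^*}{1+d_k}\le0.6\ln K,\qquad 0\le k<K .
\end{equation}
Let $n\to\infty$ through these values.

Let $S$ be the power of two with $d^*\le K^{4/5}S<2d^*$. By~\eqref{log}, with probability at least $0.97$ we have $S=2^{i+\lfloor\log_2d_0\rfloor}$ for some $|i|\le50\ln K$. We treat each $i$ separately, so that $S$ is a function of $d_0$. In probability, $S\to\infty$ and $S=o(n)$.

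For $2\le k<K$ and $\ell\in S\mathbb Z$ with $|\ell|\le KS$, define two events. The first, $\mathcal C_k(\ell)$, is that there are $u$ on row $kn$ and $v$ on row $(k+1)n$ such that
\[
T(u),T(v)\in[\ell-4S,\ell),\qquad \delta(u,v)\le S .
\]
For the second, let $v$ range over row $(k+1)n$, and put
\[
G(u)=\max_v\{2L(u,v)-(\lambda_++\lambda_-)\cdot(v-u)\},\qquad \delta(u)=\min_v\delta(u,v).
\]
With $\zeta=\zeta(\ell,kn)$ and a large constant $C_1$, let $\mathcal E_k(\ell)$ be the event that $G(u)\le G(\zeta)+C_1S$ for all $u\in\zeta+[0,C_1KS]^2$. At the price of a junction error, we compute it from the maps after $\zeta$ only.

Apply (d) around $\zeta(0,kn)$ and $\zeta(0,(k+1)n)$, and use $|T(v)|\le|T(u)|+\delta(u,v)$. For $u$ within $O(KS)$ of $\zeta(0,kn)$, this gives
\[
G(u)=G_k-(1+o_\PP(1))\,\delta(u)+o_\PP(S),
\]
where $G_k$ does not depend on $u$. Also, $\delta(\cdot)$ is Lipschitz. So the following hold outside an event of probability $o(1)$.
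\begin{itemize}
\item[(e)] $\mathcal C_k(\ell)$ implies $\delta(\zeta(\ell,kn))\le CS$, and therefore $\mathcal E_k(\ell)$.
\item[(f)] If $\mathcal E_k(0)$ holds, and $\mathcal C_k(\ell)$ holds for some $\ell$, then $d_k\le C_2S$.
\end{itemize}
For (f), the geodesic given by $\mathcal C_k(\ell)$ has $|T|\le(K+5)S$. By (d), it enters the square defining $\mathcal E_k(0)$, at a point $u$ with $\delta(u)\le S$. The constants $C_1$ and $C_2$ do not depend on $K$.

Outside an event of probability $o(1)$, the past of $\zeta(\ell,kn)$ determines that point, the value of $d_0$, and the events $\mathcal C_{k'}(\ell)$ with $k'<k$. By (c), the conditional probability that $\mathcal E_k(\ell)$ fails, given this past, is a function $p(S)$ of $S$ alone.

Let $m=\lfloor K^{1/5}/4\rfloor$. The inequality $d^*\le K^{4/5}S$ implies that, for some $\ell$, there are $m$ consecutive indices $k$ for which $\mathcal C_k(\ell)$ holds. By (e) and successive conditioning, the probability that this happens with $p(S)\ge K^{-1/10}$, for some $i$, is at most
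\[
K^3(1-K^{-1/10})^m+o(1).
\]
By Markov's inequality, the probability that $p(S)<K^{-1/10}$ while more than $K/100$ of the events $\mathcal E_k(0)$ fail, for some $i$, is at most $CK^{-1/10}\ln K+o(1)$. Moreover, for all but $K^{4/5}+2$ indices $k$, some $\mathcal C_k(\ell)$ holds.

Now apply (f). For large $K$, with probability at least $0.95$, at least $95\%$ of the indices satisfy $d_k\le C_2S\le K^{-3/4}d^*$. Since $0.95^2\cdot\frac34>0.6$, this contradicts~\eqref{log}.

\emph{Step 3: conclusion.} Call a path \emph{perfect} if its score equals the increments of both $h_+$ and $h_-$. The function $T$ is constant along such a path. Step 2, applied between the rows $-n$ and $0$, and a compactness argument show that with positive probability there is a path coming from row $-\infty$ whose total $\delta$ is finite. Since $\delta$ is an integer, an infinite initial part of that path is perfect.

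Let $\mathcal L_j$ be the set of values of $T$ on the perfect paths which come from row $-\infty$ and reach row $j$. Then $\mathcal L_{j+1}\subset\mathcal L_j$, while $\PP^0(\ell\in\mathcal L_j)$ is positive and does not depend on $\ell$ or $j$. So, almost surely, $\mathcal L_j=\mathcal L_0$ for all $j$.

Let $\PP'$ be the law obtained by drawing $U_1,\dots,U_n$, and then conditioning on $V_j=U_j$ for $1\le j\le n$. It is absolutely continuous with respect to $\PP$. By (c), the past of $(\infty,0)$ has the same law under $\PP'$ as under $\PP$, and so does the past of $(0,\infty)$. Thus $h_\pm(u)=\lambda_\pm\cdot u+o_\PP(n)$ on the bottom and left sides of $[0,n]^2$. Inside the square we have $X=Y$, up to a junction error, and Lemma~\ref{lln} applies.

Fix $\ep>0$, and consider the segment of row $0$ of length $\ep n$ which starts at $(1-a_*)n/2$. By the ergodic theorem, with $\PP'$-probability bounded below, $T$ takes at least $c\ep n$ values of $\mathcal L_0$ on this segment. These values give disjoint perfect paths from row $0$ to row $n$. One of them has only boundedly many vertices within any fixed distance of the diagonal in the square. Let $u$ be its starting point, and let $v$ be any of its points in the square. By Lemma~\ref{lln}(ii),
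\[
h_\pm(v)\le\lambda_\pm\cdot u+g(v-u)+o_\PP(n).
\]
Joining $v$ to the boundary in the direction $z_*$, and using (a) and Lemma~\ref{lln}(i), we also have
\[
h_\pm(v)\ge\lambda_\pm\cdot v-o_\PP(n).
\]

Since $g(v-u)\le\min_\pm\lambda_\pm\cdot(v-u)$, these inequalities force $v-u$ to be parallel to $z_*$, and $h_\pm(v)=\lambda_\pm\cdot v$, both up to $o_\PP(n)$. So the path meets row $n/2$ at a point $v$ with $n/2-o_\PP(n)\le v_1\le n/2+\ep n+o_\PP(n)$. As $(\mu,\mu)$ is a convex combination of $\lambda_+$ and $\lambda_-$, (a) gives
\[
n/2-o_\PP(n)\le L(0,v)\le\mu|v|+o_\PP(n)\le\gamma n/2+\ep n+o_\PP(n).
\]
For small $\ep$, this contradicts $\gamma<1$.
\end{proof}

\end{document}
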